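# False Stationary Points of the Exact Projective Penalty Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact projective penalty function $f(\pi_C(x))+Md_C(x)$ has the same local minima as $f$ on $C$ for every $M>0$. For convex $C$ it has also been stated to have no additional Clarke stationary points. We show that this fails for linear programs, and we determine how the shape of $C$ controls the failure. For polyhedra and for nondegenerate smooth constraints, the answer depends only on the angles between the edges of tangent cones. The coefficient needed to exclude false stationary points for all smooth objectives with gradient of norm at most one is $0$ for a permutohedron, $(n-2)/\sqrt{n-1}$ for a cube, and infinite for every polytope of dimension $n\ge3$ with an acute face angle. False points can attract the subgradient method. On the probability simplex, for any linear objective and all but countably many $M$, every vertex that is not a maximizer attracts a set of starting points of infinite measure. Projection toward an interior point removes all false points for smooth objectives and all $M>0$. For nonsmooth convex objectives, no Lipschitz projection does so.

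## 1 Introduction

Consider the problem

$$f(x)\to\min_{x\in C},\tag{1}$$

where $C\subset\mathbb R^n$ is nonempty, closed and convex. The classical exact penalty method [7, 15] adds a multiple of a constraint violation to $f$, for example $Md_C$, where $d_C$ is the distance to $C$. Once $M$ exceeds the Lipschitz constant of $f$, every stationary point of $f+Md_C$ is stationary for (1).

Norkin [11, 12] and Galvan, Sciandrone and Lucidi [9] studied the projective penalty function

$$F(x)=f(\pi_C(x))+Md_C(x),\qquad M>0,\tag{2}$$

where $\pi_C$ is the Euclidean projection. It uses only feasible values of $f$, and it preserves local and global minima for every $M>0$. A variant in [11, 12] uses the pointed projection, which moves $x$ toward a fixed interior point of $C$.

Methods of nonsmooth optimization usually guarantee only Clarke stationarity, and $F$ can be nonconvex even for linear $f$. It is stated in [12, Section 3], and for boxes in [10, Section 2], both with reference to [9], that every Clarke stationary point of (2) is stationary for (1). In this generality the statement is incorrect. Take

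$$C=[0,1]^3,\qquad f(x)=x_1+x_2-x_3,\qquad M=1.$$

As $t\downarrow0$, the gradients of $F$ at $(t,-t,-t^2)$ and $(-t,t,-t^2)$ tend to $(1,-1,0)$ and $(-1,1,0)$. So the origin is Clarke stationary for $F$, although $f$ decreases along the third edge of the cube.

We therefore ask: *for which feasible sets, and which coefficients, is the projective penalty function free of false stationary points?* Relative to [9–12], this paper provides:

- a classification, in terms of angles, for all polyhedra with interior points and all nondegenerate $C^2$ constraints;
- a necessary condition for arbitrary convex sets, which changing the penalty term does not remove;
- a proof that false points attract the subgradient method, even for arbitrarily large $M$;
- a proof that the pointed projection has no false points for smooth objectives, and its sharp threshold for nonsmooth ones.

Section 2 computes the subdifferential of (2). Section 3 contains the classification, and Section 4 treats general convex sets. Section 5 studies the subgradient method, and Section 6 the pointed projection. Section 7 discusses the results.

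## 2 The subdifferential of the projective penalty function

We take $f$ to be locally Lipschitz on $\mathbb R^n$. Let $T_C(x)$ and $N_C(x)$ be the tangent and normal cones of $C$. For a cone $K$, let $K^\circ$ be its polar and put $K^*=-K^\circ$. The orthogonal projector onto the linear span of a set $T$ is denoted by $\Pi_T$. We write $\partial F$ for the Clarke subdifferential and

$$F^\circ(x;w)=\limsup_{y\to x,\ t\downarrow0}\frac{F(y+tw)-F(y)}t .$$

**Proposition 1** (Known facts).

(i) [2, Proposition 2.1.2, Theorem 2.5.1] *For locally Lipschitz $F$, the support function of $\partial F(x)$ is $F^\circ(x;\cdot)$. The set $\partial F(x)$ is the convex hull of the limits of $\nabla F(y)$ as $y\to x$, where $y$ may be required to avoid any given null set.*

(ii) [2, Theorem 2.3.9] *If $F=\Phi(h_1,\dots,h_r)$ with all functions locally Lipschitz, then*
$$\partial F(x)\subset\operatorname{conv}\Big\{\sum_ia_i\xi_i:\ a\in\partial\Phi(h(x)),\ \xi_i\in\partial h_i(x)\Big\}.$$

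(iii) [16] *For $x\in C$ and $t\downarrow0$ we have $\pi_C(x+tw)=x+t\,\pi_{T_C(x)}(w)+o(t)$.*

A point $x\in C$ is *stationary for (1)* if $0\in\partial f(x)+N_C(x)$. A Clarke stationary point of a penalty function is *false* if it is not stationary for (1).

At $y\notin C$, function (2) has slope $M$ in the direction $\nu(y)=(y-\pi_C(y))/d_C(y)$, which depends continuously on $y$. By Proposition 1(i), infeasible points are never stationary. All false points thus lie on the boundary of $C$.

Call $\bar x\in C$ *regular* if $C$ has interior points and, near $\bar x$, one of the following holds:

- $C$ coincides with a polyhedron;
- $C$ is given by finitely many $C^2$ inequalities $\varphi_j\le0$, all active at $\bar x$, with linearly independent gradients.

**Lemma 1** (The subdifferential at a regular point). *Let $\bar x$ be regular, $f\in C^1$ and $c=\nabla f(\bar x)$. Then $\partial F(\bar x)=\operatorname{conv}\Gamma(c)$, where $\Gamma(c)$ consists of $c$ and all vectors*

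$$\Pi_Tc+M\nu,\tag{3}$$

*with $T$ a proper face of $T_C(\bar x)$ and $\nu$ a unit vector in $N_C(\bar x)\cap T^\perp$.*

*Proof.* Let $\bar x=0$. In the polyhedral case the open cones $\operatorname{ri}T+\operatorname{ri}(N_C(0)\cap T^\perp)$, taken over all faces $T$, cover $\mathbb R^n$ up to a null set. On such a cone, near $0$, we have $\pi_C=\Pi_T$. For a proper face this gives

$$\nabla F(y)=\Pi_T\nabla f(\pi_C(y))+M\nu(y),$$

while $\nabla F=\nabla f$ inside $C$. Now apply Proposition 1(i).

In the second case, for an index set $J$ put

$$S_J=\{z:\varphi_j(z)=0,\ j\in J\},\qquad \Theta_J(z,\lambda)=z+\sum_{j\in J}\lambda_j\nabla\varphi_j(z).$$

The map $\Theta_J:S_J\times\mathbb R^J\to\mathbb R^n$ is a local $C^1$ diffeomorphism at $(0,0)$. Every $y$ near $0$ equals $\Theta_J(\pi_C(y),\lambda)$, where $J$ is the active set at $\pi_C(y)$ and $\lambda\ge0$ is small. The points with some $\lambda_j=0$ form a null set.

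On the open set where $\lambda>0$ and $\varphi_j(z)<0$ for $j\notin J$, the projection is the first component of $\Theta_J^{-1}$. As $y\to0$, its derivative tends to the orthogonal projector onto the tangent space of $S_J$ at $0$. This space is the span of the face of $T_C(0)$ defined by $J$. So the limits of the gradients again form $\Gamma(c)$. ∎

## 3 The penalty threshold and the angles of the feasible set

Define the *threshold* at $\bar x\in C$ by

$$\mu(\bar x)=\sup\Big\{\frac M{\|\nabla f(\bar x)\|}:\ f\in C^1,\ M>0,\ \bar x\text{ is a false stationary point of (2)}\Big\},$$

with $\sup\emptyset=0$, and put $\mu(C)=\sup_{x\in C}\mu(x)$. Thus $\mu(C)=0$ means that every coefficient is safe. The equality $\mu(C)=\infty$ means that no bound on the gradient of $f$ suffices to choose a safe coefficient.

Let $\Lambda$ be the largest linear subspace contained in $T_C(\bar x)$. We call the pointed cone $K=T_C(\bar x)\cap\Lambda^\perp$ the *corner* of $C$ at $\bar x$. Its *edges* are the unit vectors on its extreme rays. Two distinct edges form an *acute pair* if their inner product is positive. The corner *splits* if its edges can be divided into two nonempty, mutually orthogonal groups.

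The next lemma is a geometric form of standard facts on Stieltjes matrices [1].

**Lemma 2** (Systems without acute pairs). *Let $e_1,\dots,e_m$ be unit vectors in a pointed convex cone, with $\langle e_i,e_j\rangle\le0$ for $i\ne j$. Then they are linearly independent. If $y=\sum y_ie_i$ satisfies $\langle y,e_i\rangle\ge0$ for all $i$, then all $y_i\ge0$, and $e_i\perp e_j$ whenever $y_i>0$ and $y_j=0$.*

*Proof.* Write $y=y^+-y^-$, separating the positive and negative coefficients. Then

$$0\le\langle y,y^-\rangle\le-\|y^-\|^2.$$

Hence $y^-=0$, and pointedness shows that no coefficient is negative. Applying this to a representation of $0$ and to its negative gives independence. Finally, if $y_j=0$, then $\langle y,e_j\rangle=\sum_iy_i\langle e_i,e_j\rangle$ is a nonnegative sum of nonpositive terms, so all terms vanish. ∎

**Theorem 1** (Classification of corners). *Let $\bar x$ be regular, with corner $K$ of dimension $m$.*

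(a) *If $m\le1$, then $\mu(\bar x)=0$. If $m=2$ and $K$ has angle $\alpha$, then $\mu(\bar x)=\max\{0,\cos\alpha\}$.*

(b) *If $m\ge3$ and $K$ has an acute pair, then $\mu(\bar x)=\infty$. For every $M>0$, the point $\bar x$ is false for $f=\langle c,\cdot\rangle$ for all $c$ in a nonempty open subset of the unit sphere of $\Lambda^\perp$.*

(c) *If $m\ge3$, $K$ has no acute pair and $K$ splits, then $0<\mu(\bar x)<\infty$.*

(d) *If $m\ge3$, $K$ has no acute pair and $K$ does not split, then $\mu(\bar x)=0$.*

*Proof.* All vectors of $\Gamma(c)$ have the same component $\Pi_\Lambda c$ in $\Lambda$. It must vanish at a stationary point of $F$. This settles $m=0$ and allows us to work in $\Lambda^\perp=\mathbb R^m$, where $K$ is polyhedral, pointed and has interior points. The point $\bar x$ is false exactly when

$$0\in\operatorname{conv}\Gamma(c),\qquad c\notin K^*.\tag{4}$$

For $c\notin K^*$, the Moreau decomposition of $-c$ gives

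$$c=s-v,\qquad v\in K\setminus\{0\},\quad s\in K^*,\quad\langle s,v\rangle=0.\tag{5}$$

*Step 1: a way to produce false points.* Let a unit vector $c_0$ expose an edge $e$, that is, $\langle c_0,e\rangle=0$ and $\langle c_0,\cdot\rangle>0$ on $K\setminus\mathbb R_+e$. Suppose that

$$\langle g,e\rangle>0\quad\text{for some }g\in\Gamma(c_0).\tag{6}$$

The function $F_0(w)=\langle c_0,\pi_K(w)\rangle+Md_K(w)$ is positively homogeneous and is positive off $\mathbb R_+e$. By Lemma 1, the support function of $\Gamma(c_0)$ is $F_0^\circ(0;w)\ge F_0(w)$. By (6) it is positive at $e$ too, and hence on the whole unit sphere. Positivity persists under small changes of $c_0$. So (4) holds for every $c$ near $c_0$ with $\langle c,e\rangle<0$.

*Step 2: proof of (b).* Let $e,e''$ be an acute pair. Let $e_i$ run over the edges adjacent to $e$, meaning those that span a two-dimensional face with it. Every vector of $K$ is a real multiple of $e$ plus a nonnegative combination of the $e_i$. In particular,

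$$e''=\lambda e+\sum\lambda_ie_i,\qquad\lambda_i\ge0.$$

Since $e''$ is an edge different from $e$, we have $\lambda\le0$. Taking the inner product with $e$ shows that some adjacent edge $e'$ satisfies $\langle e,e'\rangle>0$.

As $m\ge3$, the face spanned by $e,e'$ is proper. So some unit vector $\nu\in K^\circ$ is orthogonal to both. Let $c_0$ expose $e$, and use this $\nu$ and $T=\mathbb R_+e'$ in (3). Then

$$\langle\Pi_Tc_0+M\nu,e\rangle=\langle c_0,e'\rangle\langle e',e\rangle>0$$

for every $M$. Step 1 applies.

*Step 3: proof of (a).* For $K=\mathbb R_+$ and $c<0$, the set $\Gamma(c)=\{c,-M\}$ consists of negative numbers.

Let $m=2$, $\|c\|=1$, $c\notin K^*$ and $M\ge\cos\alpha$. If $v$ in (5) is interior to $K$, then $c=-v$, and every vector of $\Gamma(c)$ has negative inner product with $v$.

Otherwise $v=te$ for an edge $e$ and some $t>0$. Then $s\perp e$ and $\|s\|<1$. Let $e'$ be the other edge. The inner products of the vectors of $\Gamma(c)$ with $e$ are:

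- $-t$, for $c$ and for the face $\mathbb R_+e$;
- $(\|s\|\cos\alpha-M)\sin\alpha-t\cos^2\alpha<0$, for the face $\mathbb R_+e'$;
- $M\langle\nu,e\rangle\le0$, for the face $\{0\}$, with equality for just one unit vector $\nu$.

Hence $0\notin\operatorname{conv}\Gamma(c)$. If instead $M<\cos\alpha$, let $c_0$ expose $e$. The face $\mathbb R_+e'$ gives the inner product $(\cos\alpha-M)\sin\alpha>0$, and Step 1 applies.

*Step 4: without acute pairs the threshold is finite.* By Lemma 2 the edges $e_1,\dots,e_m$ form a basis. Assume (4). Write $v=\sum v_ie_i$ and put $I=\{i:v_i>0\}$. By (5), $s\perp e_i$ for $i\in I$.

For a face $T$ put $y_T=\Pi_Ts$. For $e_i\in T$ we have $\langle y_T,e_i\rangle=\langle s,e_i\rangle\ge0$, so $y_T\in T$ by Lemma 2. For $i\in I$, the number $\langle y_T,e_i\rangle$ is zero if $e_i\in T$ and nonpositive otherwise. Therefore all three terms on the right of

$$\langle\Pi_Tc+M\nu,v\rangle=\langle y_T,v\rangle-\|\Pi_Tv\|^2+M\langle\nu,v\rangle$$

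are nonpositive. Also $\langle c,v\rangle=-\|v\|^2<0$. A representation of $0$ as a convex combination of $\Gamma(c)$, with weights $\beta_k>0$, must thus have the form

$$0=\sum_k\beta_k(\Pi_{T_k}c+M\nu_k),\qquad\Pi_{T_k}v=0,\quad\langle\nu_k,v\rangle=0.\tag{7}$$

Fix a point $w$ such that the unit ball centered at $w$ lies in $K$. Then $\langle\nu_k,w\rangle\le-1$, and (7) gives $M\le\|c\|\,\|w\|$. So $\mu(\bar x)\le\|w\|$.

*Step 5: a false point forces a splitting.* By (7),

$$y:=\sum_k\beta_ky_{T_k}=-M\sum_k\beta_k\nu_k\in K^*,$$

and $y\neq0$ because $\langle y,w\rangle\ge M$.

Let $e_j\in T_k$ with $j\notin I$. Then $0=\langle v,e_j\rangle=\sum_{i\in I}v_i\langle e_i,e_j\rangle$, so $e_j\perp e_i$ for all $i\in I$. The span of $T_k$ is therefore the orthogonal sum of the span of its edges indexed by $I$ and the span of its other edges. Since $s$ is orthogonal to the first summand, $y_{T_k}$ lies in the second.

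Thus $y\in K^*\setminus\{0\}$ has zero coefficients on the nonempty set $I$. By Lemma 2, $K$ splits. This proves (d).

*Step 6: a splitting produces a false point.* Since $m\ge3$, one of the two groups, say $\{e_j:j\in J\}$, has at least two elements. In its span choose $s$ with $\langle s,e_j\rangle=1$ for all $j\in J$. By Lemma 2, $s=\sum_Js_je_j$ with $s_j\ge0$. As $|J|\ge2$, the same span contains unit vectors $\nu_j\in K^\circ\cap e_j^\perp$ for $j\in J$.

Take an edge $e$ from the other group and put $c=s-e\notin K^*$. Then $e_j+M\nu_j\in\Gamma(c)$ for $j\in J$. For small $M$,

$$z=\sum_Js_j(e_j+M\nu_j)=s+M\sum_Js_j\nu_j\in K^*\setminus\{0\}.$$

The face $\{0\}$ contributes $-Mz/\|z\|$ to $\Gamma(c)$, so (4) holds. Together with Step 4, this proves (c). ∎

**Corollary 1** (Classification of polytopes). *Let $C\subset\mathbb R^n$, $n\ge3$, be a polytope with interior points. Then $\mu(C)=\infty$ if and only if some two-dimensional face has an acute angle. Further, $\mu(C)=0$ if and only if there is no such angle and no corner at a vertex splits.*

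*Proof.* An acute face angle gives $\mu(C)=\infty$ by Theorem 1(b). If there is none, Step 2 shows that no vertex has an acute pair, so the edges at each vertex form a basis.

Every other corner is obtained from a vertex corner by successive orthogonal projections along edges. Projection along $e_k$ replaces $\langle e_i,e_j\rangle$ by

$$\langle e_i,e_j\rangle-\langle e_i,e_k\rangle\langle e_j,e_k\rangle.$$

This creates no acute pair. In the graph that joins nonorthogonal edges, it removes $e_k$, keeps all other links and joins the neighbors of $e_k$ to each other. So it preserves connectedness, which is the absence of a splitting. There are finitely many corners, and Theorem 1 completes the proof. ∎

**Example 1** (The two extremes). Simplices and $\ell_1$ balls of dimension at least three have triangular faces, so $\mu=\infty$. The regular dodecahedron has $\mu=0$. So does every permutohedron, considered in its affine hull. Indeed, after a permutation of the standard basis $u_i$, its edges at a vertex are $(u_i-u_{i+1})/\sqrt2$.

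**Example 2** (Box constraints). Let $C=[0,1]^n$, $n\ge3$. Each corner is an orthant $\mathbb R^m_+$. Let $c\in\mathbb R^m$ have a negative coordinate, and put $J=\{j:c_j\ge0\}$. Then (4) holds exactly when

$$\Sigma:=\sum_{j\in J}\frac{c_j}{c_j+M}\ge1.\tag{8}$$

To see this, let $w_j=1/(c_j+M)$ on $J$ and $w_j=0$ elsewhere. In (7), the face $T_k$ uses only coordinates in $J$, and $\nu_k\le0$ is supported on the remaining coordinates of $J$. Among the latter, let $j$ minimize $w_j$. Since $\|\nu_k\|_1\ge1$,

$$\langle\Pi_{T_k}c+M\nu_k,w\rangle\le\Sigma-c_jw_j-Mw_j=\Sigma-1.$$

So (8) is necessary.

Conversely, let $c^+$ be the positive part of $c$. The vectors $g_j=c^+-(c_j+M)e_j$, $j\in J$, belong to $\Gamma(c)$, and

$$\sum_Jc_jw_jg_j=(\Sigma-1)c^+.$$

Under (8), this sum is cancelled by a nonnegative multiple of $-Mc^+/\|c^+\|\in\Gamma(c)$.

By concavity and the Cauchy–Schwarz inequality, the supremum of $\Sigma$ over unit vectors with at most $n-1$ positive coordinates is $(n-1)/(1+M\sqrt{n-1})$. Hence

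$$\mu([0,1]^n)=\frac{n-2}{\sqrt{n-1}}.$$

For $f(x)=n^{-1/2}\sum x_i$ and $M=1$, criterion (8) shows that every nonzero vertex with at least $1+\sqrt n$ zero coordinates is false. These are all but an exponentially small fraction of the vertices.

## 4 The case of a general convex set and a general penalty term

Call a locally Lipschitz function $P$ a *penalty term at $\bar x$* if $P=0$ on $C$ and $P\ge\kappa d_C$ near $\bar x$ for some $\kappa>0$. Then also $P\le\kappa'd_C$ near $\bar x$ for some $\kappa'$. The sum of constraint violations used in [12, Section 3] is such a term whenever a local error bound holds.

**Theorem 2** (A necessary condition). *Let $C$ be any closed convex set and let $P$ be a penalty term at $\bar x\in C$. Suppose that the corner at $\bar x$ is not generated by finitely many edges without an acute pair. Then for every sufficiently small $M>0$ there is a linear $f$ for which $\bar x$ is a false stationary point of $F=f\circ\pi_C+MP$.*

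*Proof.* A pointed closed convex cone is the closure of the convex cone generated by its exposed rays [13, Corollary 18.7.1]. If the exposed edges of the corner had no acute pair, they would be finite in number by Lemma 2 and would generate the corner. So there are exposed edges $e\neq e'$ with $\langle e,e'\rangle>0$. Let $c_0\in\Lambda^\perp$ expose $e$, and write $Q=T_C(\bar x)$.

Since $e'$ is an edge, $e'-\langle e',e\rangle e\notin Q$. By separation, some $y_0\in Q^\circ$ satisfies

$$\langle y_0,e'\rangle>\langle e',e\rangle\langle y_0,e\rangle.$$

This forces $\langle y_0,e\rangle<0$, and we scale $y_0$ so that $\langle y_0,e\rangle=-1$. The vector $z=y_0+e\in\Lambda^\perp$ satisfies $z\perp e$ and $\langle z,e'\rangle>0$. Hence $\langle z,\pi_Q(z)\rangle=\|\pi_Q(z)\|^2>0$, and so $\pi_Q(z)\notin\mathbb R_+e$. Therefore

$$\langle c_0,\pi_Q(y_0+e)-\pi_Q(y_0)\rangle>0.\tag{9}$$

Let $f=\langle c,\cdot\rangle$ with $c\in\Lambda^\perp$. Compare $F$ at $\bar x+ty$ and $\bar x+t(y+w)$. Proposition 1(iii) gives

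$$F^\circ(\bar x;w)\ge\Psi_c(w):=\max_{y\in\{0,y_0\}}\Big[\langle c,\pi_Q(y+w)-\pi_Q(y)\rangle+M\kappa d_Q(y+w)-M\kappa'd_Q(y)\Big].$$

The choice $y=0$ shows that $\Psi_{c_0}(w)>0$ for all unit vectors $w\in\Lambda^\perp$ other than $e$. By (9), also $\Psi_{c_0}(e)>0$ when $M$ is small. By continuity, $\Psi_c>0$ on the unit sphere of $\Lambda^\perp$ for all $c$ near $c_0$.

The function $\Psi_c$ is invariant under translations by $\Lambda$, and $F^\circ(\bar x;\cdot)$ is continuous and positively homogeneous. It follows that $F^\circ(\bar x;\cdot)\ge0$. It remains to choose such a $c$ with $\langle c,e\rangle<0$. ∎

**Remark 1.** Theorem 2 applies at the apex of the second-order cone in dimension at least three, and at the apex of the cone of positive semidefinite matrices of order at least two.

## 5 Convergence of the subgradient method to false stationary points

Consider the method

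$$x^{k+1}=x^k-\eta_k\xi^k,\qquad\xi^k\in\partial F(x^k),\tag{10}$$

with positive steps such that

$$\eta_k\to0,\qquad\sum_k\eta_k=\infty,\qquad\eta_{k+1}/\eta_k\to1.\tag{11}$$

This includes $\eta_k=\eta_0(k+1)^{-a}$ for $0<a\le1$.

**Theorem 3** (Attraction to a vertex). *Let $C\subset\mathbb R^n$ be a polytope, possibly without interior points, and let $F$ be given by (2) with $f=\langle c,\cdot\rangle$. Let $\bar x$ be a vertex with edges $e=e_1,e_2,\dots,e_r$. Suppose that $q=\langle c,e\rangle>0$ and that some unit vector $\nu\in N_C(\bar x)\cap e^\perp$ satisfies*

$$\langle qe+M\nu,e_j\rangle>0,\qquad j=1,\dots,r.\tag{12}$$

*Put $G=\sqrt{q^2+M^2}$ and assume that $M/G$ is irrational. Then for every sequence (11) there is an open set $U$ of infinite measure with the following property. For almost every $x^0\in U$, the function $F$ is smooth near each iterate of (10), and $x^k\to\bar x$.*

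The hypotheses involve $c$ only through $q$. Thus $f$ may decrease steeply along the other edges.

*Proof.* Let $\bar x=0$. We show that the iterates oscillate near a line through $0$, and that their angle with this line contracts on average.

*Step 1: reduction to a plane.* The cone $N_C(0)\cap e^\perp$ has dimension $n-1$, and (12) is strict. So $\nu$ may range over a nonempty open subset $\mathcal N$ of the unit sphere of $e^\perp$ whose closure lies in the relative interior of this cone and satisfies (12).

For $\nu\in\mathcal N$ put $g=qe+M\nu$. In the plane spanned by $e,\nu$, let $x_\parallel$ and $x_\perp$ be orthonormal coordinates along and across $g$. Put

$$\psi(x)=\frac{|x_\perp|}{\|x\|},\qquad A_\pm=\{x:\ \pm x_\parallel>0,\ \psi(x)<\theta\}.$$

For small $\theta>0$, independent of $\nu$, we have $A_-\subset\operatorname{int}N_C(0)$ by (12), and $A_+\subset\{ae+b\nu:a,b>0\}$. Let $\ell$ be the length of the edge of $C$ in direction $e$. Then $F$ is smooth near the following points, with

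$$\nabla F(x)=\frac{Mx}{\|x\|}\quad(x\in A_-),\qquad\nabla F(x)=g\quad(x\in A_+,\ \|x\|<\ell).$$

Both gradients lie in the plane, and the resulting planar iteration is the same for all $\nu$.

Under a translation, and under the map $x\mapsto x-\eta Mx/\|x\|$, preimages of null sets are null. So only a null set of starting points reaches $0$ by finitely many such steps. We discard this set.

*Step 2: one iteration.* Put

$$\psi_k=\psi(x^k),\qquad\rho_k=\operatorname{sign}(x^k_\parallel)\|x^k\|,\qquad\sigma_k=\rho_k/\eta_k.$$

If $x^k\in A_-$, then

$$\rho_{k+1}=\rho_k+\eta_kM,\qquad\psi_{k+1}=\psi_k.\tag{13}$$

If $x^k\in A_+$, $\rho_k<\ell$ and $\sigma_k<G$, the step preserves $x_\perp$ and makes $x_\parallel$ negative. The triangle inequality gives

$$\eta_kG-\rho_k\le\|x^{k+1}\|\le\eta_kG-\rho_k+2|x^k_\perp|.$$

Consequently,

$$|\rho_{k+1}-(\rho_k-\eta_kG)|\le2\psi_k\rho_k,\qquad\psi_{k+1}\le\psi_k\frac{\sigma_k}{G-\sigma_k}.\tag{14}$$

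Thus $\sigma_k$ approximately follows the rotation by $M$ of a circle of length $G+M$.

*Step 3: the average contraction.* Since $G>M$,

$$\int_0^M\log\frac\sigma{G-\sigma}\,d\sigma=\int_0^M\log\frac\sigma{G-M+\sigma}\,d\sigma<0.$$

Hence there are $\tau\in(0,G-M)$ and a continuous $(G+M)$-periodic function $h$ with negative mean such that

$$h\ge0\ \text{ on }[-G-\tau,0],\qquad h(\sigma)\ge\log\frac\sigma{G-\sigma}\ \text{ on }(0,M+\tau].$$

To construct $h$, take $0$ on $(-G,0]$ and the logarithm on $(0,M]$, and increase this function on short arcs around $0$ and $M$.

The rotation is irrational, so the averages of $h$ along its orbits converge uniformly to the mean [14, Section 6.5]. Choose $N$ with $\sum_{j<N}h(\sigma+jM)\le-2$ for all $\sigma$. By uniform continuity there is $0<\delta\le\min\{\tau,M\}$ with the following property. For any sequence satisfying

$$\operatorname{dist}\big(\sigma_{k+1}-\sigma_k-M,\ (G+M)\mathbb Z\big)\le\delta,\tag{15}$$

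every sum of $N$ consecutive values $h(\sigma_k)$ is at most $-1$. Every sum of consecutive values is then at most $B=N\max|h|$.

*Step 4: induction.* By (11), (13) and (14), we can choose $\varepsilon\in(0,\theta)$ and $k_1$ so that the following holds. If

$$k\ge k_1,\qquad\sigma_k\in[-G-\tau,M+\tau],\qquad\psi_k\le\varepsilon,\tag{16}$$

then $\rho_k<\ell$, and $\sigma_{k+1}$ is within $\delta$ of $\sigma_k+M$ when $\sigma_k<0$, and within $\delta$ of $\sigma_k-G$ when $\sigma_k>0$. In particular, (16) implies (15), the inclusion $\sigma_{k+1}\in[-G-\tau,M+\tau]$, and

$$\psi_{k+1}\le\psi_k\exp h(\sigma_k).$$

Take $x^0\in A_-$ with

$$\psi_0<\varepsilon\exp(-B),\qquad\|x^0\|>M\sum_{k<k_1}\eta_k+G\max_k\eta_k.\tag{17}$$

By (13), the iterates first move radially toward $0$. Since $\sum\eta_k=\infty$, there is a first index $k_0$ with $\sigma_{k_0}\ge-G$. It satisfies $k_0>k_1$, $\sigma_{k_0}<0$ and $\psi_{k_0}=\psi_0$. So (16) holds at $k_0$. If (16) holds for $k_0,\dots,k$, then

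$$\psi_{k+1}\le\psi_0\exp\sum_{j=k_0}^kh(\sigma_j)\le\psi_0\exp B<\varepsilon.$$

Thus (16) holds for all $k\ge k_0$, and $\|x^k\|\le(G+\tau)\eta_k\to0$.

The union over $\nu\in\mathcal N$ of the truncated sectors (17) is the required set $U$. The discarded points form a null subset of $U$, by Fubini's theorem in cylindrical coordinates about $\mathbb Re$. ∎

**Example 3** (The probability simplex). Let $\Delta=\operatorname{conv}\{u_1,\dots,u_n\}\subset\mathbb R^n$, $n\ge3$, and suppose $c_j>c_i$. At the vertex $u_i$ take

$$e=(u_j-u_i)/\sqrt2,\qquad\nu=(1,\dots,1)/\sqrt n.$$

Distinct edges have inner product $1/2$ and are orthogonal to $\nu$, so (12) holds for every $M$. Hence, for any $c$ and all but countably many $M>0$, *every vertex that does not maximize $f$ attracts a set of starting points of infinite measure.* For instance, with $c=(0,1,2)$ and $M=1$ this applies to the nonoptimal vertex $u_2$.

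**Example 4** (A tetrahedron). The effect does not require an empty interior. For $n=3$, add the vertex $(1-t)(1,1,1)/3$ to $\Delta$, where $t>0$. The same $\nu$ is an outer normal. As $t\downarrow0$, the new edge $e_3$ satisfies $\langle\nu,e_3\rangle\to0$ and $\langle e,e_3\rangle\to\sqrt3/2$. So for any given $M$, condition (12) holds for small $t$.

## 6 The variant with the pointed projection

Let $C$ have an interior point, which we take as the origin. The pointed projection of [11, 12] and its penalty function are

$$p_C(x)=\frac x{\gamma(x)},\qquad\widehat F(x)=f(p_C(x))+M\|x-p_C(x)\|,\tag{18}$$

where $\gamma(x)=\min\{t\ge1:x\in tC\}$ is a finite convex function.

**Theorem 4** (Exactness for stationary points). *Let $C$ be any closed convex set with $0\in\operatorname{int}C$. The function $\widehat F$ has no false stationary points in either of the following cases:*

(a) *$f\in C^1$ and $M>0$ is arbitrary;*

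(b) *$f$ is $L$-Lipschitz and $M\ge L$, $M>0$.*

*Proof.* Inside $C$ we have $\widehat F=f$. Outside $C$ the radial slope of $\widehat F$ is $M$, so

$$\langle\xi,x\rangle=M\|x\|>0\qquad\text{for }x\notin C,\ \xi\in\partial\widehat F(x).\tag{19}$$

Let $\bar x$ be a boundary point. Write $\widehat F(x)=\Phi(x,\gamma(x))$, where $\Phi(x,t)=f(x/t)+M\|x\|(1-1/t)$. Proposition 1(ii) gives

$$\partial\widehat F(\bar x)\subset\operatorname{conv}\big\{\xi+(M\|\bar x\|-\langle\xi,\bar x\rangle)\,b:\ \xi\in\partial f(\bar x),\ b\in\partial\gamma(\bar x)\big\}.$$

Since $\gamma=1$ on $C$ and $\gamma(2\bar x)=2$, each such $b$ lies in $N_C(\bar x)$ and satisfies $\langle b,\bar x\rangle\le1$.

In case (b) the coefficient of $b$ is nonnegative, so $\partial\widehat F(\bar x)\subset\partial f(\bar x)+N_C(\bar x)$.

In case (a), put $c=\nabla f(\bar x)$ and $\lambda=M\|\bar x\|-\langle c,\bar x\rangle$. Stationarity gives $c+\lambda b=0$ for some $b\in\partial\gamma(\bar x)$. Taking the inner product with $\bar x$ yields

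$$\lambda\,(1-\langle b,\bar x\rangle)=M\|\bar x\|>0.$$

Hence $\lambda>0$ and $-c\in N_C(\bar x)$. ∎

**Corollary 2** (Convergence for every coefficient). *Suppose also that $C$ is compact and semialgebraic and that $f\in C^1$ is semialgebraic. Apply (10) to $\widehat F$ with any $M>0$, any starting point, and positive steps with $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. Then the iterates are bounded, and all their cluster points are stationary for (1).*

*Proof.* The function $\widehat F$ is semialgebraic and Lipschitz, with some constant $L'$. By (19), a step from an infeasible point increases $\|x^k\|^2$ by at most $(L'\eta_k)^2$. Since $C$ is bounded, so are the iterates. By [5, Theorem 4.2 and Section 5], cluster points of bounded subgradient sequences with such steps, for a locally Lipschitz semialgebraic function, are Clarke stationary. Apply Theorem 4. ∎

For nonsmooth objectives a restriction on $M$ is unavoidable, whichever Lipschitz projection is used.

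**Theorem 5** (A lower bound for all projections). *Let $n\ge2$, let $C$ have interior points, and let $\bar x$ be a boundary point with a unique unit outer normal $a$. Let $p:\mathbb R^n\to C$ be locally Lipschitz and equal to the identity on $C$. Let $P$ be a penalty term at $\bar x$, and put*

$$\omega=\liminf_{t\downarrow0}P(\bar x+ta)/t.$$

*If $M>0$ and $M\omega<1$, there is a convex $1$-Lipschitz function $f$ for which $\bar x$ is a false stationary point of $f\circ p+MP$.*

*Proof.* Let $\bar x=0$. Choose $t_k\downarrow0$ such that $P(t_ka)/t_k\to\omega$ and $p(t_ka)/t_k$ converges to some $y$. Then $\langle a,y\rangle\le0$. Choose a unit vector $b\ne\pm a$ so close to $a$ that

$$\langle b,a\rangle>\max\{0,\langle b,y\rangle\}+M\omega,$$

and a unit vector $e\perp b$ with $\langle a,e\rangle<0$. For small $\delta>0$, the convex function

$$f_0(x)=(1-2\delta)\max\{0,\langle b,x\rangle\}+\delta\|x-\langle x,e\rangle e\|$$

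satisfies $f_0(a)>f_0(y)+M\omega$. It is positively homogeneous, constant along $e$, and positive off $\mathbb Re$. Put $F_0=f_0\circ p+MP$. We check that $F_0^\circ(0;w)>0$ for every unit vector $w$.

If $\langle a,w\rangle>0$, then $F_0(tw)\ge M\kappa t\langle a,w\rangle$ for small $t>0$.

If $\langle a,w\rangle\le0$ and $w\ne e$, then $d_C(tw)=o(t)$, so $p(tw)=tw+o(t)$. Hence $F_0^\circ(0;w)\ge f_0(w)>0$.

For $w=e$, fix $\tau>0$ with $\langle a,a+\tau e\rangle<0$. Then $t_k(a+\tau e)\in C$ for large $k$, and

$$\frac{F_0(t_ka+t_k\tau e)-F_0(t_ka)}{t_k}\to f_0(a)-f_0(y)-M\omega>0.$$

So $F_0^\circ(0;\cdot)$ has a positive minimum on the sphere. As $p$ is locally Lipschitz, the origin remains stationary when $f_0$ is replaced by $f=f_0-\varepsilon\langle e,\cdot\rangle$ with small $\varepsilon\in(0,\delta)$. This $f$ is convex and $1$-Lipschitz. For small $t>0$ we have $te\in C$ and $f(te)<f(0)$. Thus the origin is not stationary for (1). ∎

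**Remark 2.** Let $0\in\operatorname{int}C$, $C\ne\mathbb R^n$ and $n\ge2$. A boundary point nearest to the origin has the unique unit normal $\bar x/\|\bar x\|$, and there $\omega=1$ for (18). After rescaling $f$, Theorem 5 shows that the condition $M\ge L$ in Theorem 4(b) is sharp for every such $C$, even for convex objectives.

## 7 Discussion and conclusions

The equivalence of local and global minima proved in [9, 12] is not affected by these results. Equivalence of stationary points is more restrictive. For the Euclidean projection, it holds for all smooth objectives and all coefficients only under the angle conditions of Theorem 1. Boxes need a coefficient of order $\sqrt n\,\|\nabla f\|$, and for simplices of dimension at least three no fixed multiple of $\|\nabla f\|$ suffices.

Failures of the subgradient method on specially constructed Lipschitz functions are known [3]. In the other direction, the randomly perturbed method converges only to local minimizers on generic Clarke regular semialgebraic problems [4]. Function (2) need not be Clarke regular. Example 3 shows that the unperturbed method fails on it from a set of positive measure, for almost every linear objective on the probability simplex.

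The pointed projection was proposed in [12] mainly because it is cheaper to compute. The same map is used in [8], with a different formula and a sufficiently large coefficient, to extend convex functions; see [6] for its earlier use in online optimization. Theorem 4 gives a further reason to prefer it: for smooth objectives it creates no false stationary points, whatever the convex body and the coefficient.

Two questions remain. At points that are not regular we have only the necessary condition of Theorem 2. Also, Theorem 3 is only a sufficient condition for attraction: it excludes rational $M/G$ and does not cover the false vertices of a box.
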